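\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\mathscr{T}}
\newcommand{\rL}{\mathscr{L}}
\newcommand{\rO}{\mathscr{O}}
\newcommand{\Hcv}{H_{\mathrm{CV}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Lockdown planning: a short proof]{The value function of a lockdown
planning problem: a short proof of its viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

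\begin{abstract}
Calvia, Gozzi, Lippi and Zanco showed that the value function of a non-convex
lockdown problem is the unique constrained viscosity solution of its
Hamilton-Jacobi-Bellman equation, and a bilateral supersolution. We give a short,
self-contained proof. Uniqueness comes from one maximization with an explicit
penalty, and requires no estimate on the maximum point and no boundary condition.
All the viscosity inequalities, in the interior and on the boundary, come from
one first-order identity along trajectories. The same identity yields the
Hamiltonian minimum condition for optimal policies.
\end{abstract}

\maketitle

\noindent\emph{Key words}: SIRD model; lockdown; viscosity solutions; comparison
principle.

\smallskip
\noindent AMS 2020: 49L20, 49L25, 49K15.

\tableofcontents

\section{Introduction}

Economic models of an epidemic weigh the output lost in a lockdown against the
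lives that it saves. Since contagion depends on the product of the numbers of
susceptible and infected people, the planner's problem is in general not convex,
and first-order conditions need not identify a global optimum. Dynamic
Programming remains available, provided that the Hamilton-Jacobi-Bellman (HJB)
equation is known to determine the value function.

For the model of Alvarez, Argente and Lippi~\cite{AAL}, this was established by
Calvia, Gozzi, Lippi and Zanco~\cite[Theorems~4.4 and~4.7]{CGLZ}. They show that
the value function is the only constrained viscosity solution of the HJB
equation, that it is a bilateral supersolution, and that it satisfies further
inequalities on the boundary and along optimal paths. The purpose of this note is
to prove all of these statements, under the same hypotheses, by a simpler
argument. We use only elementary real analysis, local well-posedness of ordinary
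differential equations and Gronwall's lemma. No result of~\cite{CGLZ} or of the
theory of viscosity solutions is assumed.

\subsection{Technical issues and related contributions}

The main issue is uniqueness, because the state space is a triangle on whose
boundary no values are prescribed. In~\cite{CGLZ} it is deduced from the theory
of state constraints of Soner~\cite{Soner}. There one doubles the variables and
shifts the penalty along an interior cone. Continuity up to the boundary gives an
estimate on the maximum points which keeps one of them in the interior, and one
then passes to the limit in the Hamiltonian. On a star-shaped set a dilation can
replace the shift (see Capuzzo-Dolcetta and Lions~\cite{CDL}).

When the domain is invariant there is a second route, based on a Lyapunov
function that blows up at the boundary. It is used for degenerate second-order
equations by Bardi, Cesaroni and Rossi~\cite{BCR} and by Castorina, Cesaroni and
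Rossi~\cite{CCR}. For non-smooth solutions, the Lyapunov function $B$ is usually
added to the quadratic penalty, which becomes
$|x-y|^2/\eps+\delta B(x)+\delta B(y)$. One must then extract convergent maximum
points, prove that $|x_\eps-y_\eps|^2/\eps\to0$, and handle the two parameters in
the right order. A recent instance is Zhu~\cite[Section~3]{Zhu}.

We borrow the Lyapunov function from the second route. We also borrow the
classical idea of comparing $u(x)-v(y)$ with a smooth supersolution of the
doubled equation, such as a multiple of $(|x-y|^2+\eps)^{\alpha/2}$ (see
Ishii~\cite{Ishii} and Crandall, Ishii and Lions~\cite{CIL}). Our observation is
that the Lyapunov function can take the place of the smoothing constant. The
function
\[
 K\bigl(|x-y|^2+\eps B(x)+\eps B(y)\bigr)^{\alpha/2}
\]
is smooth, blows up at the boundary, and is an exact supersolution of the doubled
equation \emph{for every} $\eps>0$. We still double the variables, but there is
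no error term. Hence the whole analysis of the maximum points, needed in both
routes above, disappears. The only limit is taken in this explicit formula, with
$x$ and $y$ fixed.

The second issue concerns the bilateral and boundary inequalities.
In~\cite{CGLZ} they rest on a Backward Dynamic Programming Principle and on an
inward Hamiltonian, following Bardi and Capuzzo-Dolcetta~\cite[Chapter~III]{BCD}
and Freni, Gozzi and Pignotti~\cite{FGP}. We keep their underlying idea, which is
to follow trajectories in both directions of time, but we need neither tool. It
is enough to expand one monotone function to the left and to the right of $t=0$.
The boundary points that receive a separate treatment in~\cite{CGLZ} lie on
optimal paths, so they are covered by the same computation.

\subsection{Overview of the results}

The note contains three results.
\begin{itemize}
\item Comparison holds for bounded continuous sub- and supersolutions on the open
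triangle, with no boundary condition (Lemma~\ref{lem:comparison}).
\item The characterization of~\cite{CGLZ} follows (Theorem~\ref{th:main}), with a
larger uniqueness class and with the bilateral property extended to part of the
boundary.
\item The optimality conditions of~\cite[Theorem~4.8]{CGLZ} are a by-product
(Corollary~\ref{cor:opt}). The minimum condition holds for every discount rate.
\end{itemize}

Section~\ref{sec:model} recalls the problem. Section~\ref{sec:V} proves the two
properties of the value function that we need. Section~\ref{sec:HJB} contains the
main theorem and the optimality conditions, and Section~\ref{sec:concl} comments
on the scope of the argument.

\section{The optimal control problem}\label{sec:model}

We work with problem~$(P)$ of~\cite{CGLZ}. The state $x=(s,i)$ records the
fractions of susceptible and infected people, and ranges in
\[
 \rT:=\{(s,i)\colon s\ge0,\ i\ge0,\ s+i\le1\},\qquad
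 \Omega:=\operatorname{int}\rT .
\]
The parameters are $\beta,\gamma,w,\chi,r,\nu>0$, $\theta\in(0,1)$ and
$\bar L\in(0,1]$. We write $\lambda:=r+\nu$ for the effective discount rate. For
a lockdown intensity $l\in[0,\bar L]$, the drift and the running cost are
\begin{align*}
 b(x,l)&:=\bigl(-\beta(1-\theta l)^2si,\ \
          \beta(1-\theta l)^2si-(\gamma+\varphi(i))\,i\bigr),\\
 f(x,l)&:=(s+i)\,lw+\Bigl(\frac wr+\chi\Bigr)i\varphi(i).
\end{align*}

\begin{assumption}
The mortality rate $\varphi\colon[0,1]\to(0,\gamma]$ is Lipschitz continuous,
with constant $M_\varphi>0$.
\end{assumption}

Let $\rL$ be the set of Borel functions $L\colon[0,\infty)\to[0,\bar L]$. Given
$L\in\rL$ and $x\in\rT$, the state $X=(S,I)$ solves
\begin{equation}\label{eq:state}
 X'_t=b(X_t,L_t),\qquad X_0=x .
\end{equation}
The cost and the value function are
\[
 J(L,x):=\int_0^\infty e^{-\lambda t}f(X_t,L_t)\ud t,\qquad
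 V(x):=\inf_{L\in\rL}J(L,x).
\]
A control $L$ is \emph{optimal} for $x$ if $J(L,x)=V(x)$. As in~\cite{CGLZ},
$\rO$ denotes the set of points reached at a positive time by some optimal
trajectory, and
\[
 C:=\{(s,0)\colon 0\le s\le1\}\cup\{(0,i)\colon 0<i<1\}.
\]
Thus $\Omega\cup C$ consists of the points of $\rT$ with $s+i<1$ or $i=0$.

\subsection{Preliminary results}

On $\rT$ the functions $si$ and $(\gamma+\varphi(i))i$ have Lipschitz constants
$1$ and $2\gamma+M_\varphi$. Put $M:=2\beta+2\gamma+M_\varphi$ and fix
$\alpha\in(0,1]$ with $\alpha M<\lambda$. Since $\rT$ is bounded and $f$ is
Lipschitz, we can choose $K>0$ so that, for all $x,y\in\rT$ and
$l\in[0,\bar L]$,
\begin{equation}\label{eq:lip}
 |b(x,l)-b(y,l)|\le M|x-y|,\qquad
 |f(x,l)-f(y,l)|\le(\lambda-\alpha M)K|x-y|^\alpha .
\end{equation}

\begin{lemma}\label{lem:flow}
The solution of~\eqref{eq:state} is unique, exists for all $t\ge0$, and lies in
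$\Omega\cup C$ for $t>0$. If $x\in\Omega\cup C$, the solution with any constant
control also exists and lies in $\rT$ for small $t<0$. Finally, $C\subset\rO$.
\end{lemma}

\begin{proof}
Extend $\varphi$ by constants to $\R$, so that~\eqref{eq:state} is locally well
posed in both directions of time. As $S'$ and $I'$ are locally bounded multiples
of $S$ and $I$, each component stays positive or stays zero. If $i=0$ the
solution is constant, and otherwise $(S+I)'=-(\gamma+\varphi(I))I<0$. This gives
the first two claims.

If $si=0$ the trajectory does not depend on the control, so $L\equiv0$ is
optimal. The points $(s,0)$ are stationary. The trajectory from $(0,1)$ has
$I_t\le e^{-\gamma t}$, so it visits every $(0,i)$ with $0<i<1$. Hence
$C\subset\rO$.
\end{proof}

\section{Properties of the value function and Dynamic Programming}\label{sec:V}

The two facts in this section are standard (see~\cite[Chapter~III]{BCD}). We
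include their proofs for completeness.

\begin{proposition}\label{prop:holder}
For all $x,y\in\rT$ we have $|V(x)-V(y)|\le K|x-y|^\alpha$.
\end{proposition}

\begin{proof}
The function $V$ is finite because $f$ is bounded. By Gronwall's lemma, the
trajectories from $x$ and $y$ with the same control $L$ are at distance at most
$e^{Mt}|x-y|$ at time $t$. So~\eqref{eq:lip} gives
\[
 |J(L,x)-J(L,y)|\le(\lambda-\alpha M)K|x-y|^\alpha
 \int_0^\infty e^{-(\lambda-\alpha M)t}\ud t=K|x-y|^\alpha ,
\]
and this bound passes to the infimum over $L$.
\end{proof}

From now on, a \emph{trajectory} is a solution of~\eqref{eq:state} with values in
$\rT$, defined on an interval that contains $0$ and may contain negative times.
Along a trajectory we set
\[
 G(t):=\int_0^te^{-\lambda\tau}f(X_\tau,L_\tau)\ud\tau+e^{-\lambda t}V(X_t).
\]

\begin{proposition}\label{prop:G}
The function $G$ is non-decreasing. For a trajectory defined on $[0,\infty)$, it
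goes from $G(0)=V(x)$ to $G(\infty)=J(L,x)$.
\end{proposition}

\begin{proof}
Let $t<t'$. Starting from $X_t$, follow $L$ until time $t'$ and then switch to an
arbitrary control. Taking the infimum over the latter gives
\[
 V(X_t)\le\int_t^{t'}e^{-\lambda(\tau-t)}f(X_\tau,L_\tau)\ud\tau
 +e^{-\lambda(t'-t)}V(X_{t'}),
\]
that is, $G(t)\le G(t')$. The limit at infinity is $J(L,x)$ because $V$ is
bounded.
\end{proof}

In particular, $L$ is optimal if and only if $G$ is constant. Moving the origin
of time along the trajectory changes the values of $G$ by an affine map, so a
constant $G$ remains constant.

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

For $x\in\rT$ and $p\in\R^2$ let
\[
 \Hcv(x,p,l):=f(x,l)+p\cdot b(x,l),\qquad
 H(x,p):=\min_{l\in[0,\bar L]}\Hcv(x,p,l).
\]
The HJB equation of the problem is
\begin{equation}\label{eq:HJB}
 \lambda u(x)=H(x,Du(x)).
\end{equation}

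\begin{definition}\label{def:visc}
Let $U$ be $\Omega$ or $\rT$. A continuous function $u\colon U\to\R$ is a
\emph{viscosity subsolution} of~\eqref{eq:HJB} on $U$ if
$\lambda u(x)\le H(x,D\psi(x))$ whenever $\psi\in C^1(\rT)$ and $u-\psi$ attains
its maximum over $U$ at $x$. \emph{Supersolutions} are defined with minima and
the opposite inequality. A \emph{constrained viscosity solution} is a continuous
function on $\rT$ that is a subsolution on $\Omega$ and a supersolution on $\rT$.
\end{definition}

This is the notion used in~\cite{CGLZ}, since for a continuous function on $\rT$
a maximum over $\Omega$ is also a maximum over $\rT$.

Given $x\in\rT$ and $p\in\R^2$, write
\[
 R(y):=V(y)-V(x)-p\cdot(y-x).
\]
The \emph{superdifferential} $D^+V(x)$ is the set of $p$ for which
$R(y)\le o(|y-x|)$ as $y\to x$ in $\rT$. The \emph{subdifferential} $D^-V(x)$ is
the set of $p$ for which $R(y)\ge-o(|y-x|)$. One calls $V$ a \emph{bilateral
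supersolution} on $\Omega$ if $\lambda V(x)=H(x,p)$ for all $x\in\Omega$ and
$p\in D^-V(x)$.

\subsection{The value function as the unique viscosity solution}

We begin with the comparison principle.

\begin{lemma}\label{lem:comparison}
If $u$ is a bounded subsolution and $v$ is a bounded supersolution
of~\eqref{eq:HJB} on $\Omega$, then $u\le v$ on $\Omega$.
\end{lemma}

\begin{proof}
For $x=(s,i)\in\Omega$ let
\[
 B(x):=\frac1s+\frac1i+\frac1{1-s-i}.
\]
Each of the three functions $z=s$, $z=i$, $z=1-s-i$ satisfies
$Dz\cdot b\ge-Mz$, so $DB\cdot b\le MB$. Fix $\eps>0$ and define, on
$\Omega\times\Omega$,
\[
 W(x,y):=|x-y|^2+\eps B(x)+\eps B(y),\qquad \Phi:=KW^{\alpha/2}.
\]
The bound on $B$ and~\eqref{eq:lip} give
$D_xW\cdot b(x,l)+D_yW\cdot b(y,l)\le2MW$. Also $K|x-y|^\alpha\le\Phi$.
Therefore, for every $l$,
\[
 D_x\Phi\cdot b(x,l)+D_y\Phi\cdot b(y,l)\le\alpha M\Phi,\qquad
 f(x,l)-f(y,l)\le(\lambda-\alpha M)\Phi .
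\]
The sum of these inequalities is
$\Hcv(x,D_x\Phi,l)\le\Hcv(y,-D_y\Phi,l)+\lambda\Phi$. Minimizing over $l$, we get
\begin{equation}\label{eq:doubled}
 H(x,D_x\Phi)-H(y,-D_y\Phi)\le\lambda\Phi\qquad\text{on }\Omega\times\Omega .
\end{equation}

Since $u$ and $v$ are bounded and $\Phi\to\infty$ at the boundary of
$\Omega\times\Omega$, the function $u(x)-v(y)-\Phi(x,y)$ has a maximum point
$(\bar x,\bar y)\in\Omega\times\Omega$. Let $p:=D_x\Phi(\bar x,\bar y)$ and
$q:=-D_y\Phi(\bar x,\bar y)$. As $\Phi$ is smooth near this point and $u,v$ are
bounded, for large $A$ the function $u(x)-p\cdot x-A|x-\bar x|^2$ has a global
maximum at $\bar x$, and $v(y)-q\cdot y+A|y-\bar y|^2$ has a global minimum at
$\bar y$. Definition~\ref{def:visc} and~\eqref{eq:doubled} now give
\[
 \lambda\bigl(u(\bar x)-v(\bar y)\bigr)\le H(\bar x,p)-H(\bar y,q)
 \le\lambda\Phi(\bar x,\bar y).
\]
So the maximum is at most $0$. In particular
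$u(x)-v(x)\le K(2\eps B(x))^{\alpha/2}$ for every $x\in\Omega$, and $\eps>0$ is
arbitrary.
\end{proof}

The next identity contains all the viscosity inequalities for $V$.

\begin{lemma}\label{lem:identity}
Fix $x\in\rT$ and $p\in\R^2$. Along a trajectory with $X_0=x$, put
$\rho(t):=e^{-\lambda t}R(X_t)/t$. Then, as $t\to0$ from either side,
\begin{equation}\label{eq:identity}
 \frac1t\int_0^t\Hcv(x,p,L_\tau)\ud\tau-\lambda V(x)
 =\frac{G(t)-G(0)}t-\rho(t)+O(|t|),
\end{equation}
and the following bounds hold:
\begin{equation}\label{eq:signs}
 \begin{array}{c|cc}
   & t\downarrow0 & t\uparrow0\\ \hline
  p\in D^+V(x) & \rho(t)\le o(1) & \rho(t)\ge-o(1)\\
  p\in D^-V(x) & \rho(t)\ge-o(1) & \rho(t)\le o(1)
 \end{array}
\end{equation}
All error terms are uniform with respect to the trajectory.
\end{lemma}

\begin{proof}
We have $|X_t-x|\le|t|\sup|b|$, which gives~\eqref{eq:signs}. The function
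$a:=V-R$ is affine, with gradient $p$ and $a(x)=V(x)$. Hence
$G(t)-e^{-\lambda t}R(X_t)$ is absolutely continuous, equals $G(0)$ at $t=0$, and
has almost everywhere the derivative
\[
 e^{-\lambda t}\bigl[\Hcv(X_t,p,L_t)-\lambda a(X_t)\bigr]
 =\Hcv(x,p,L_t)-\lambda V(x)+O(|t|).
\]
Integrating from $0$ to $t$ and dividing by $t$ gives~\eqref{eq:identity}.
\end{proof}

We can now prove the main theorem, which contains Theorems~4.4 and~4.7
of~\cite{CGLZ}.

\begin{theorem}\label{th:main}
The value function has the following properties.
\begin{enumerate}
\item[(a)] If $x\in\rT$ and $p\in D^+V(x)$, then $\lambda V(x)\le H(x,p)$, with
equality when $x\in C\cup\rO$.
\item[(b)] If $x\in\rT$ and $p\in D^-V(x)$, then $\lambda V(x)\ge H(x,p)$, with
equality when $x\in\Omega\cup C$. In particular, $V$ is a bilateral supersolution
on $\Omega$.
\item[(c)] Equation~\eqref{eq:HJB} has exactly one constrained viscosity
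solution, namely $V$. Moreover, every bounded function that is both a sub- and a
supersolution on $\Omega$ coincides there with $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
The four inequalities in (a) and (b) correspond to the four entries
of~\eqref{eq:signs}.

\emph{The entries $\rho\le o(1)$.} Use a constant control $l$. The left side
of~\eqref{eq:identity} is then $\Hcv(x,p,l)-\lambda V(x)$, and the difference
quotient of $G$ is non-negative by Proposition~\ref{prop:G}. Letting $t\to0$ and
minimizing over $l$, we obtain $\lambda V(x)\le H(x,p)$. With $t\downarrow0$,
this applies to $p\in D^+V(x)$ at every $x\in\rT$. With $t\uparrow0$, it applies
to $p\in D^-V(x)$ at every $x\in\Omega\cup C$, by Lemma~\ref{lem:flow}.

\emph{The entries $\rho\ge-o(1)$.} The left side of~\eqref{eq:identity} is always
at least $H(x,p)-\lambda V(x)$. So $\lambda V(x)\ge H(x,p)$ follows if we can
make the difference quotient of $G$ tend to $0$. For $p\in D^-V(x)$ and
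$x\in\rT$, choose for each $t>0$ a control with $J(L,x)\le V(x)+t^2$. By
Proposition~\ref{prop:G} the quotient lies in $[0,t]$. For $p\in D^+V(x)$ and
$x\in C\cup\rO=\rO$, take an optimal trajectory that reaches $x$ at a positive
time, and move the origin to that time. The quotient then vanishes for small
$t<0$. This proves (a) and (b).

\emph{Proof of (c).} The function $V$ is continuous by
Proposition~\ref{prop:holder}. If $V-\psi$ has a maximum at $x$, then
$D\psi(x)\in D^+V(x)$, and if it has a minimum, then $D\psi(x)\in D^-V(x)$. By
(a) and (b), $V$ is therefore a constrained viscosity solution. If $u$ is a
bounded sub- and supersolution on $\Omega$, Lemma~\ref{lem:comparison} gives
$u\le V$ and $V\le u$ on $\Omega$. This applies to any constrained viscosity
solution, which then equals $V$ on $\rT$ by continuity.
\end{proof}

\subsection{Optimality conditions}

The conditions of~\cite[Theorem~4.8]{CGLZ} follow from the same tools. We write
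$\partial_\xi V(x):=\lim_{h\to0}(V(x+h\xi)-V(x))/h$ when this limit exists.

\begin{corollary}\label{cor:opt}
Let $x\in\rT$ and $L\in\rL$, and let $X$ solve~\eqref{eq:state}.
\begin{enumerate}
\item[(i)] Suppose that $\lambda>M$. Then $L$ is optimal if and only if
\[
 \partial_{X'_t}V(X_t)+f(X_t,L_t)=\lambda V(X_t)\qquad\text{for a.e. }t>0 .
\]
\item[(ii)] Let $\lambda>0$ be arbitrary. If $L$ is optimal, then for a.e.\ $t>0$
and every $p\in D^+V(X_t)\cup D^-V(X_t)$,
\[
 \Hcv(X_t,p,L_t)=H(X_t,p)=\lambda V(X_t).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may take $\alpha=1$, so $V$ is Lipschitz and $G$ is absolutely continuous.
Thus $L$ is optimal if and only if $G'=0$ almost everywhere. Let $t>0$ be a point
where $X$ and $V\circ X$ are differentiable. For small $|h|$ the point
$X_t+hX'_t$ lies in $\rT$: either $X_t\in\Omega$, or $X$ is constant, or $X$ moves
along the open side $s=0$. This point differs from $X_{t+h}$ by $o(h)$, so
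$\partial_{X'_t}V(X_t)$ exists and equals $(V\circ X)'(t)$. Hence, almost
everywhere,
\[
 G'(t)=e^{-\lambda t}
 \bigl[\partial_{X'_t}V(X_t)+f(X_t,L_t)-\lambda V(X_t)\bigr].
\]

(ii) Let $t_0>0$ be a Lebesgue point of $L$, let $y:=X_{t_0}$, and let
$p\in D^+V(y)\cup D^-V(y)$. The point $y$ belongs both to $\rO$ and to
$\Omega\cup C$, so $H(y,p)=\lambda V(y)$ by Theorem~\ref{th:main}. Move the origin
of time to $t_0$. Since $G$ is constant and $\Hcv$ is Lipschitz in $l$,
identity~\eqref{eq:identity} shows that $\rho(t)$ tends to
$\lambda V(y)-\Hcv(y,p,L_{t_0})$ from both sides. Either row of~\eqref{eq:signs}
forces this limit to be $0$.
\end{proof}

\begin{remark}
In~\cite{CGLZ} both statements assume $\lambda>2(\beta+\gamma+M_\varphi)$, which
implies $\lambda>M$. The definition of the directional derivative displayed there
also divides by $|\xi|$. The identity in (i) has to be read without that factor,
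as the formula for $G'$ shows.
\end{remark}

\section{Conclusion}\label{sec:concl}

The characterization of the value function reduces to
inequality~\eqref{eq:doubled} and identity~\eqref{eq:identity}. Apart from the
bounds~\eqref{eq:lip}, the comparison proof uses a single feature of the model:
no compartment can be emptied faster than exponentially. The same proof, with $B$
the sum of the reciprocals of the compartments, thus applies to any compartmental
model on a simplex with this feature, uniformly Lipschitz data and a positive
discount rate. The questions raised in~\cite{CGLZ} about the differentiability of
$V$ and about optimal feedback policies are not addressed here.

\end{document}
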